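# What Prompt Robustness Costs: Activation Curvature Sets the Effective Dimension of Tri-level Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tri-level preference optimization (TPO) combines group reweighting, adversarial perturbation of the prompt embedding, and a margin penalty. For log-linear policies with $d$ features and $n$ comparisons per group, its analysis bounds the excess robust risk of an empirical minimizer by $O(\sqrt{d/n})$. We determine how far this bound can be improved for the fixed-penalty objective at unit scale. The features come from a frozen hidden layer whose weights, possibly response-dependent, have spectral norm at most one. If the activation has curvature at most $\mu$, then $d$ can be replaced by
$$d_{\rm eff}=\min\{d,\ 1+\mu\sqrt{\min(n,d)}\},$$
up to a logarithm. With two groups, this is tight up to powers of $\log d$, in the worst case over activations, penalties and empirical minimizers. For affine features the rate is $\sqrt{\log d/n}$ up to constants. For ReLU features the original bound is nearly tight. We also construct a one-group ReLU instance on which, with probability $0.9$, every exact empirical minimizer has constant excess robust risk at $n\approx d/\mathrm{polylog}\,d$, while training with the prompt level switched off has excess robust risk $O(1/n)$.

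## 1 Introduction

Jian and Yang (2026) make Direct Preference Optimization (DPO; Rafailov et al., 2023) robust to shifts in groups, prompts and preference labels. Their guarantee for log-linear policies has two steps. Uniform convergence first bounds the excess robust risk by $O(\sqrt{d/n})$. A covariance coverage assumption then converts this into a bound on the parameter error, and they name relaxing that assumption as an open direction. With bounded features the coverage constant is $O(1/d)$, so the parameter bound is informative only for $n\gtrsim d^3$. In high dimension, the risk bound is the one to understand.

Each level affects this bound differently. **First**, the margin penalty is a Lipschitz function of a linear score, so it preserves the dimension-free rate $O(1/\sqrt n)$ of DPO. **Second**, reweighting $m$ groups costs only a union bound. **Third**, the prompt level maximizes over a perturbation that passes through the feature map. It is therefore the only possible source of dimension dependence.

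We show that its cost is governed by the curvature of the feature map, even though that map is never trained. Table 1 summarizes the rates. Our contributions are as follows.

- **An upper bound without coverage.** For one-hidden-layer features with unit spectral norms, we replace $d$ by $d_{\rm eff}\log(2d)$. The proof uses a Khintchine inequality for sums of Euclidean norms that may be of separate interest.
- **A matching lower bound.** For every $n,d,\mu$, a two-group instance with a suitable penalty has an empirical minimizer that attains this rate up to powers of $\log d$. The hidden layer checks a probabilistically checkable proof, which the prompt adversary supplies.
- **An instance where the prompt level hurts.** With one group and ReLU weights shared by all responses, every exact empirical minimizer fails until $n$ is nearly linear in $d$, with probability $0.9$. Training without perturbations succeeds on the same sample.

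**Table 1.** Worst-case excess robust risk of an empirical minimizer with two groups. Rates are truncated at one, and tildes hide powers of $\log d$.

| Curvature | Jian and Yang (2026) | Theorem 1 | Theorem 2 |
|---|---|---|---|
| $\mu=0$ (affine) | $O(\sqrt{d/n})$ | $O(\sqrt{\log d/n})$ | $\Omega(\sqrt{\log d/n})$ |
| $\mu=1$, $n\le d$ | $O(\sqrt{d/n})$ | $\tilde O(n^{-1/4})$ | $\tilde\Omega(n^{-1/4})$ |
| $\mu=1$, $n\ge d$ | $O(\sqrt{d/n})$ | $\tilde O(d^{1/4}n^{-1/2})$ | $\tilde\Omega(d^{1/4}n^{-1/2})$ |
| $\mu=\infty$ (includes ReLU) | $O(\sqrt{d/n})$ | $O(\sqrt{d/n})$ | $\tilde\Omega(\sqrt{d/n})$ |

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[t]_+=\max\{t,0\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We set $\Lambda=C_1(\log 2d)^{C_0}$, with absolute constants $C_0,C_1$ fixed in Appendix A.3. Throughout, $d\ge3$.

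**The TPO objective.** We normalize the DPO scale and the perturbation radius to one. The reference parameter is zero, and $\Theta$ is the unit ball of $\mathbb R^d$. A comparison $U=(h,y^+,y^-)$ consists of a prompt embedding $h\in\mathbb R^d$, a preferred response and a rejected response. Put
$$z_U(\delta)=\phi(h+\delta,y^+)-\phi(h+\delta,y^-),\qquad \bar{\mathcal L}_g(M)=\log(1+e^{-M})+\rho_g^S[M]_+,$$
where $\rho_g^S\in[0,1]$. The function $\bar{\mathcal L}_g$ is convex and 1-Lipschitz. For a penalty $\gamma_g\ge0$, the loss in group $g$ is
$$\ell_g(\theta;U)=\sup_{\|\delta\|\le1}\Big\{\bar{\mathcal L}_g(\langle\theta,z_U(\delta)\rangle)-\tfrac{\gamma_g}{2}\|\delta\|^2\Big\}.\tag{1}$$
This is the loss that the TPO algorithm targets. For a closed set $\mathcal U^\omega$ of mixture weights, let
$$\mathcal R_g(\theta)=\tfrac{\gamma_g}{2}+\mathbb E_{P_g}\ell_g(\theta;U),\qquad \mathcal R(\theta)=\max_{\omega\in\mathcal U^\omega}\sum_{g=1}^m\omega_g\mathcal R_g(\theta).$$
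The empirical versions $\widehat{\mathcal R}_g,\widehat{\mathcal R}$ use $n$ independent comparisons from each group. An *empirical minimizer* is any $\hat\theta\in\arg\min_\Theta\widehat{\mathcal R}$. The *excess robust risk* is $\mathcal E(\theta)=\mathcal R(\theta)-\min_\Theta\mathcal R$.

**Assumption 1 (Frozen features of curvature $\mu$).** The features are
$$\phi(h,y)=b_y+V_y\,\sigma(W_yh+o_y),\qquad V_y,W_y\in\mathbb R^{d\times d},\quad \|V_y\|,\|W_y\|\le1,$$
and $\|\phi\|\le1$ within distance one of every prompt. The activation $\sigma$ acts coordinatewise and is 1-Lipschitz. Its derivative is $\mu$-Lipschitz, where $\mu=\infty$ imposes no condition.

The case $\mu=0$ covers bilinear prompt–response features. Softplus and tanh have $\mu\le1$, and ReLU has $\mu=\infty$.

## 3 Finite-Sample Guarantees and Their Limits

### 3.1 Upper Bound

With affine features, the loss depends on $\theta$ through the clean margin and a norm $\|A_U\theta\|$. The following inequality controls such norms.

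**Proposition 1 (Khintchine inequality for norms).** *Let $A_1,\dots,A_n$ be real matrices with $d$ columns, and let $\xi_i$ be independent standard Gaussians. Then*
$$\mathbb E\sup_{\|\theta\|=1}\sum_{i=1}^n\xi_i\|A_i\theta\|\le2\Big(\log d\,\sum_{i=1}^n\|A_i\|^2\Big)^{1/2}.$$
The proof is in Appendix A.1.

The matrix Khintchine inequality treats the squares $\|A_i\theta\|^2$. It does not transfer by contraction, because the square root is not Lipschitz at zero.

**Theorem 1 (Effective dimension).** *Suppose Assumption 1 holds. For any $m$, $\mathcal U^\omega$, $\gamma_g\ge0$ and $\rho_g^S\in[0,1]$, with probability at least $1-\zeta$,*
$$\sup_{\theta\in\Theta}|\mathcal R(\theta)-\widehat{\mathcal R}(\theta)|\le C\sqrt{\frac{\min\{d,\ d_{\rm eff}\log 2d\}+\log(2m/\zeta)}{n}}.$$
*On this event, every empirical minimizer has excess robust risk at most twice the right-hand side.* The proof is in Appendix A.2.

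### 3.2 Lower Bounds

In the next two theorems, all groups share one penalty $\gamma$ and one preference radius $\rho^S\in[0,1/5]$. This range contains every value of $\rho^S$ used in the experiments of Jian and Yang.

**Theorem 2 (Tightness).** *For all $n\ge1$, $d\ge3$ and $\mu\in[0,\infty]$, there are $\gamma_0\in[n^{-1/2},1]$ and a two-group instance satisfying Assumption 1, with $\mathcal U^\omega$ the whole simplex, for which the following holds. For every $\gamma\in[0,\gamma_0]$, some choice of empirical minimizer satisfies*
$$\mathbb E\,\mathcal E(\hat\theta)\ge c\min\left\{1,\ \sqrt{\frac{\max\{\log d,\ d_{\rm eff}/\Lambda\}}{n}}\right\}.$$
*One can take $\gamma_0=1$ if $\mu=0$ or $\mu^2\ge\min\{\Lambda n,d\}$.* The proof is in Appendix A.4.

**Remark 1.** Fix a small constant accuracy and any $\gamma\in[0,1]$. By Theorems 1 and 2, the number of comparisons needed to make every empirical minimizer accurate with two groups is $\min\{d,1+\mu^2\}$, up to powers of $\log d$. Replacing ReLU by softplus thus lowers the worst-case requirement from nearly linear to polylogarithmic in $d$.

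Theorem 2 may choose among tied minimizers, and its weights depend on the response. For ReLU, neither freedom is needed to force a nearly linear sample size.

**Theorem 3 (All minimizers fail).** *Let $n\ge C$, $d\ge C\Lambda$ and $\gamma\in[0,1]$. There is a one-group instance satisfying Assumption 1, with ReLU activation and with $V_y=V$ and $W_y=W$ for all $y$, such that with probability at least $0.9$:*

1. *every empirical minimizer has $\mathcal E(\hat\theta)\ge c\min\{1,\ d/(\Lambda n)\}$;*
2. *every minimizer $\tilde\theta$ of the empirical objective with $\delta$ fixed at zero has $\mathcal E(\tilde\theta)\le C/n$.*

The proof is in Appendix A.5.

Both parts use the same robust risk, which includes the prompt adversary. When $\rho^S=0$, the estimator in part 2 is ordinary DPO. The term $d/n$ in part 1 matches the $\tilde O(d/n+1/\sqrt n)$ bound of Carmon et al. (2024) for a single convex objective.

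**Remark 2.** The lower bounds also hold under the hypotheses of Jian and Yang's theorem, which maximizes over all $\delta\in\mathbb R^d$ and assumes coverage. Our instances have the single prompt $h=0$. Composing the features with the projection onto the unit ball therefore makes the unrestricted supremum equal to (1).

To obtain coverage, let each group draw, with probability $\varepsilon'$, a comparison with $z_U\equiv e_j$ for a uniform $j$. The coverage constant is then at least $\varepsilon'/d$. As $\varepsilon'\to0$, such comparisons are sampled with vanishing probability and change the risks by $O(\varepsilon')$.

## 4 Related Work

**Adversarial generalization.** Khim and Loh (2018), Yin et al. (2019) and Awasthi et al. (2020) bound the adversarial Rademacher complexity of linear models and networks. Xiao et al. (2024) obtain logarithmic dimension dependence under entrywise $\ell_1$ bounds on the weights, which we do not assume. Vardi et al. (2022) separate smooth from nonsmooth activations when the hidden layer is trained and there is no adversary. Our hidden layer is frozen, so the separation disappears without the adversary. Singla et al. (2021) observe experimentally that low-curvature activations reduce robust overfitting.

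**Empirical minimization of convex losses.** Shalev-Shwartz et al. (2009) showed that empirical minimizers can fail in high dimension, and our affine instance adapts their coordinate masks. Feldman (2016) used error-correcting codes to prove a lower bound linear in $d$. Burla and Livni (2026) made every minimizer fail by linking a message to its codeword. We borrow both ideas. Those works are free to design the convex loss, whereas ours must arise from a logistic loss and one spectrally bounded layer of width $d$. Short proofs of proximity make this possible, and curvature determines how long a proof the layer can check. The entropy telescoping in Proposition 1 follows the converse argument for symmetric multilevel diversity coding (Yeung and Zhang, 1999).

## 5 Conclusion

For frozen one-hidden-layer features, we determined the worst-case excess robust risk of the empirical TPO minimizer up to powers of $\log d$. The factor $\sqrt d$ in the existing analysis is nearly necessary for ReLU, and shrinks to $\sqrt{\log d}$ for affine features. Between these cases, the curvature of the activation sets the effective dimension.

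## A Proofs

### A.1 Proof of Proposition 1

A *state* is a positive semidefinite matrix $\varrho$ of trace one. Its entropy is $H(\varrho)=-\operatorname{tr}\varrho\log\varrho$. We use three standard facts.

- **(F1)** For symmetric $Y$, we have $\operatorname{tr}(\varrho Y)+H(\varrho)\le\log\operatorname{tr}e^Y$. This is the Gibbs variational principle.
- **(F2)** If $K$ is a fixed symmetric matrix and the $Y_i$ are independent symmetric matrices with $\mathbb Ee^{Y_i}=I$, then $\mathbb E\operatorname{tr}e^{K+\sum_iY_i}\le\operatorname{tr}e^K$. This follows by iterating Corollary 3.3 of Tropp (2012).
- **(F3)** For a permutation-invariant state on a tensor power, let $H_j$ be the entropy of its marginal on $j$ factors. Then $H_j/j$ is nonincreasing. Indeed, $H_0=0$, and $H_j$ is concave in $j$ by strong subadditivity (Lieb and Ruskai, 1973).

**Step 1: Comparison with polynomials.** Assume $a_i=\|A_i\|>0$. Put $E_i=A_i^\top A_i/a_i^2$ and $x_i=\theta^\top E_i\theta\in[0,1]$. For $s\ge1$, let $p_s(x)=x(1-x)^{s-1}$. Then
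$$\sum_sp_s(x)\le1,\qquad \sum_sp_s(x)^2=\frac{x}{2-x}.$$
The map $u\mapsto u/\sqrt{2-u^2}$ has derivative at least $1/\sqrt2$ on $[0,1]$. The reverse triangle inequality in $\ell_2$ therefore gives
$$(\sqrt x-\sqrt{x'})^2\le2\sum_s(p_s(x)-p_s(x'))^2.$$
It suffices to treat a finite subset $T$ of the sphere. By the Sudakov–Fernique inequality, with independent standard Gaussians $\xi_{is}$,
$$\mathbb E\max_T\sum_i\xi_i\|A_i\theta\|\le\sqrt2\,\lim_{S\to\infty}\mathbb E\max_T\sum_{s\le S}\sum_ia_i\xi_{is}p_s(x_i).\tag{2}$$
Fix $S$, and let $\theta$ be the random maximizer on the right.

**Step 2: One degree at a time.** On $(\mathbb R^d)^{\otimes s}$, define
$$\Pi_{is}=\sum_{l=1}^s(I-E_i)^{\otimes(l-1)}\otimes E_i\otimes(I-E_i)^{\otimes(s-l)}.$$
Each eigenvalue is the probability of exactly one success in $s$ independent trials. Hence $0\preceq\Pi_{is}^2\preceq\Pi_{is}$. With $\varrho=\theta\theta^\top$, we also have $\operatorname{tr}(\varrho^{\otimes s}\Pi_{is})=s\,p_s(x_i)$.

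Let $\mathcal G_t$ be generated by the $\xi_{is}$ with $s\le t$. For $\eta>0$, put
$$\varrho_{s,t}=\mathbb E[\varrho^{\otimes s}\mid\mathcal G_t],\qquad h_{s,t}=\frac{\mathbb EH(\varrho_{s,t})}{s},\qquad X_s=\sum_i\Big(\eta a_i\xi_{is}\Pi_{is}-\tfrac12\eta^2a_i^2\Pi_{is}^2\Big).$$
The exponential of each summand of $X_s$ has mean $I$.

Apply (F1) to $\varrho_{s,s}$ with $Y=K+X_s$, where $e^K=(1-\varepsilon)\varrho_{s,s-1}+\varepsilon I/d^s$. Conditionally on $\mathcal G_{s-1}$, (F2) and Jensen's inequality give $\mathbb E\log\operatorname{tr}e^Y\le0$. Moreover,
$$-\mathbb E\operatorname{tr}(\varrho_{s,s}K)=-\mathbb E\operatorname{tr}(\varrho_{s,s-1}K)\le s\,h_{s,s-1}-\log(1-\varepsilon).$$
Letting $\varepsilon\to0$ yields $\mathbb E\operatorname{tr}(\varrho_{s,s}X_s)\le s(h_{s,s-1}-h_{s,s})$. Since $X_s$ is $\mathcal G_s$-measurable, we may replace $\varrho_{s,s}$ by $\varrho^{\otimes s}$ on the left. Using $\Pi_{is}^2\preceq\Pi_{is}$, we obtain
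$$\mathbb E\sum_i\Big(\eta a_i\xi_{is}-\tfrac12\eta^2a_i^2\Big)p_s(x_i)\le h_{s,s-1}-h_{s,s}.\tag{3}$$

**Step 3: Telescoping.** By (F3), $h_{s+1,s}\le h_{s,s}$. The right-hand sides of (3) therefore sum to at most $h_{1,0}\le\log d$. Since $\sum_sp_s\le1$, the expectation on the right of (2) is at most
$$\frac{\log d}{\eta}+\frac\eta2\sum_ia_i^2.$$
Optimizing over $\eta$ proves the proposition. ∎

Appending a zero column to each $A_i$ gives the same bound on the unit ball, with $d+1$ in place of $d$.

### A.2 Proof of Theorem 1

Fix a group and its sample, and write $\ell_i(\theta)=\ell_g(\theta;U_i)$. These functions take values in $[0,3]$ and are 2-Lipschitz. For independent random signs $\varepsilon_i$, we prove
$$\mathbb E\sup_\Theta\sum_i\varepsilon_i\ell_i(\theta)\le C\sqrt{n\min\{d,\ d_{\rm eff}\log2d\}}.\tag{4}$$
The theorem then follows from symmetrization, McDiarmid's inequality, a union bound over groups, and $|\mathcal R-\widehat{\mathcal R}|\le\max_g|\mathcal R_g-\widehat{\mathcal R}_g|$.

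Dudley's entropy integral gives the bound $C\sqrt{nd}$, as in Jian and Yang. It remains to prove the bound $C\sqrt{n(1+\mu\sqrt{n_0})\log 2d}$ for finite $\mu$, where $n_0=\min(n,d)$. We may increase $\mu$ so that $\mu\ge n_0^{-1/2}$. Set
$$\tau=(\mu\sqrt{n_0})^{-1/2}.$$
Then $\tau\le1$ and $\mu\tau\ge d^{-1/2}$.

**Step 1: Taylor expansion.** Expanding the $2d$ hidden units of the two responses gives
$$\langle\theta,z_{U_i}(\delta)\rangle=\langle\theta,z_{U_i}(0)\rangle+\langle A_i\theta,\delta\rangle+\sum_{j=1}^{2d}\langle\theta,v_{ij}\rangle\,q_{ij}(\langle w_{ij},\delta\rangle).$$
Here $\|A_i\|\le2$. The $v_{ij}$ are signed columns of $V_{y_i^\pm}$, the $w_{ij}$ are rows of $W_{y_i^\pm}$, and $|q_{ij}(t)|\le\mu t^2/2$. For $\|\theta\|,\|\delta\|\le1$, it follows that
$$\sum_j\langle\theta,v_{ij}\rangle^2\le2,\qquad\sum_j|q_{ij}(\langle w_{ij},\delta\rangle)|\le\mu.\tag{5}$$

**Step 2: Partition into cells.** Define the seminorm
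$$|\theta|_*^2=\frac1n\sum_i\max_j\langle\theta,v_{ij}\rangle^2.$$
A standard Gaussian vector $\xi$ has $\mathbb E|\xi|_*\le C\sqrt{\log2d}$. The dual Sudakov inequality (Ledoux and Talagrand, 1991, §3.3) covers the unit ball by $\exp(C(\mathbb E|\xi|_*/\tau)^2)$ balls of $|\cdot|_*$-radius $\tau$. Thus $\Theta$ splits into $J$ cells with $\log J\le C\tau^{-2}\log2d$, each within distance $\tau$ of a center in $\Theta$.

Fix a cell with center $\theta'$. Let $\mathcal H_i=\{j:|\langle\theta',v_{ij}\rangle|>\tau\}$. Let $P_i$ be the orthogonal projection onto the span of $\{w_{ij}:j\in\mathcal H_i\}$. By (5), its rank is at most $2/\tau^2$.

Define $\tilde\ell_i$ as in (1), but with the last sum of the expansion replaced by
$$Q_i(\delta)=\sum_{j\in\mathcal H_i}\langle\theta',v_{ij}\rangle\,q_{ij}(\langle w_{ij},\delta\rangle).$$
This function does not depend on $\theta$, and $Q_i(\delta)=Q_i(P_i\delta)$.

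**Step 3: The residual.** By (5),
$$|\ell_i(\theta)-\tilde\ell_i(\theta)|\le\mu\Big(\tau+\max_j|\langle\theta-\theta',v_{ij}\rangle|\Big).$$
On the cell, the residuals therefore have empirical $L_2$ norm at most $2\mu\tau$. They are also 6-Lipschitz in $\theta$.

Cauchy–Schwarz bounds their Rademacher sum by $2\mu\tau n$. Dudley's integral bounds its expected supremum by
$$C\sqrt n\int_0^{2\mu\tau}\sqrt{d\log(1+C/u)}\,du\le C\mu\tau\sqrt{nd\log2d},$$
where we used $\mu\tau\ge d^{-1/2}$. The smaller of the two bounds is at most $C\mu\tau\sqrt{n\,n_0\log2d}$.

**Step 4: The surrogate.** Put
$$M_i=\langle\theta,z_{U_i}(0)\rangle,\qquad p_i=P_iA_i\theta,\qquad s_i=\|(I-P_i)A_i\theta\|.$$
Outside the range of $P_i$, only the component of $\delta$ along $(I-P_i)A_i\theta$ affects the margin. Hence
$$\tilde\ell_i(\theta)=\sup_{\substack{u\in\operatorname{ran}P_i,\ t\in\mathbb R\\ \|u\|^2+t^2\le1}}\Big\{\bar{\mathcal L}_g\big(M_i+\langle p_i,u\rangle+s_it+Q_i(u)\big)-\tfrac{\gamma_g}2(\|u\|^2+t^2)\Big\}.$$
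This is a $\sqrt2$-Lipschitz function of $(M_i,p_i,s_i)$.

Replace the signs by Gaussians at constant cost, and apply Sudakov–Fernique. The expected supremum is then at most a constant times the sum of three Gaussian complexities:

- that of $(M_i)$, which is at most $2\sqrt n$;
- that of $(p_i)$, which is at most $(\sum_i\|P_iA_i\|_F^2)^{1/2}\le\sqrt{8n}/\tau$;
- that of $(s_i)$, which is at most $4\sqrt{n\log(d+1)}$ by Proposition 1.

**Step 5: Combining the cells.** The supremum of $\sum_i\varepsilon_i\ell_i$ over one cell has bounded differences in the signs. Maximizing over $J$ cells therefore adds at most $C\sqrt{n\log J}$. The total is at most
$$C\sqrt{n\log2d}\,\big(\tau^{-1}+\mu\tau\sqrt{n_0}\big)=2C\sqrt{n\mu\sqrt{n_0}\log2d}.$$
This proves (4). ∎

### A.3 A Verifier in One Hidden Layer

We use two published results. Bits are identified with signs where needed.

**Codes (Spielman, 1996).** There is an absolute $\Delta\in(0,1)$ such that, for every $k$, some code $G:\{0,1\}^k\to\{\pm1\}^N$ has relative distance at least $\Delta$ and is computed by a Boolean circuit of size $O(k)$. By prepending the message and adjusting $\Delta$, we assume that $G$ is systematic. Thus $k\le N=O(k)$.

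**Short proofs of proximity (Ben-Sasson and Sudan, 2008; Dinur, 2007; Mie, 2009).** Fix $\Delta'>0$. There are constants $\kappa_0,C_0>0$ such that every circuit of size $s\ge2$ has a 3-CNF formula, over its inputs and auxiliary variables, with $O(s\log^{C_0}s)$ clauses and the following properties.

- Every accepted input extends to a satisfying assignment.
- If the input part of an assignment differs from every accepted input in at least a $\Delta'$ fraction of positions, then the assignment violates at least a $\kappa_0$ fraction of the clauses.

This is the constant-query, quasilinear-length verifier written in clause form. Each clause has exactly three literals, with repetitions allowed.

**Lemma 1 (Verifier).** *There is an absolute $\kappa\in(0,1]$ such that, for every $k\ge2$, there exist*

- *a dimension $D\le Ck(\log2k)^{C_0}$;*
- *matrices $L,W\in\mathbb R^{D\times D}$ with $\|L\delta\|^2+\|W\delta\|^2\le\|\delta\|^2$, where only the first $N$ rows of $L$ are nonzero;*
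- *a vector $v$ with $\|v\|\le1$, and biases $o_1,\dots,o_k\in\{0,-1\}^D$,*

*with the following properties. Put $x_a=G(a)/\sqrt N$, padded with zeros, and*
$$\Gamma_i(x,\delta)=\langle x,L\delta\rangle-\langle v,[W\delta+o_i]_+\rangle.$$

*(a) If $a_i=0$, then $\Gamma_i(x_a,\delta)\le0$ for all $\|\delta\|\le1$.*

*(b) If $a_i=1$, some unit vector $\delta$ has $\Gamma_i(x_a,t\delta)=\kappa t$ for all $t\in[0,1]$.*

*(c) $\Gamma_i(0,\delta)\le0$ for all $\|\delta\|\le1$.*

*Proof.* Consider the circuit on $2N$ inputs that accepts exactly the pairs $(G(a),G(a'))$ with $\sum_ja_ja_j'\ge1$. It has size $O(k)$. Take its formula for $\Delta'=\Delta/4$, with variables $1,\dots,2N$ as the inputs. Discard auxiliary variables that occur in no clause. Write a literal as $(l,\varsigma)$, meaning that variable $l$ has sign $\varsigma$.

Let $\pi_l$ be the mean number of occurrences of variable $l$ in a uniformly random clause, plus $1/N$ if $l\le2N$. Then $\sum_l\pi_l=5$. Give $\delta$ the coordinates $t$ and $\sqrt{\pi_l}\,u_l$. Put
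$$r_l=\big||u_l|-|t|\big|=|u_l-t|+|u_l+t|-|u_l|-|t|.$$
With $\kappa_1=\min\{\Delta/2,\kappa_0\}$, define
$$\begin{aligned}\Phi_i(\delta)={}&|t|-\kappa_1t+\frac1N\sum_{j\le N}\Big(r_j+[t-G(e_i)_ju_{N+j}]_+\Big)\\&+\operatorname*{avg}_{\text{clauses }\mathcal C}\Big(\Big[-t-\sum_{(l,\varsigma)\in\mathcal C}\varsigma u_l\Big]_++\sum_{(l,\varsigma)\in\mathcal C}r_l\Big),\end{aligned}$$
and
$$\Gamma_i^0(x,\delta)=N^{-1/2}\sum_{j\le N}x_ju_j-\Phi_i(\delta).$$
We verify the three properties for $\Gamma_i^0$ and then rescale. Since $\Phi_i\ge0$, property (c) holds.

For (b), let $w$ be a satisfying assignment that extends $(G(a),G(e_i))$. Take $u=tw$ with $t\ge0$. Every $r_l$ and every bracket vanishes. Thus $\Gamma_i^0(x_a,\delta)=\kappa_1t$, while $\|\delta\|=\sqrt6\,t$.

For (a), let $w_l\in\{\pm1\}$ be a sign of $u_l$. Let $d_1$ and $d_2$ be the relative distances of the two input halves of $w$ from $G(a)$ and $G(e_i)$. Let $d_3$ be the fraction of clauses that $w$ violates. Since $|u_l-|t|w_l|=r_l$,
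$$\frac1N\sum_{j\le N}\big(G(a)_ju_j-r_j\big)\le|t|(1-2d_1).$$
This gives $\Gamma_i^0\le0$ when $t\le0$.

When $t>0$, each mismatch in the second half contributes at least $t$ to its sum. Each violated clause contributes at least $2t$. Therefore
$$\Gamma_i^0(x_a,\delta)\le t(\kappa_1-2d_1-d_2-2d_3).$$
If $d_1+d_2\ge\Delta/2$, the right-hand side is nonpositive. Otherwise, because $a_i=0$, the pair $(G(a),G(e_i))$ differs from every accepted input in at least $\Delta N$ positions. The input part of $w$ is then $\Delta/4$-far from every accepted input. Hence $d_3\ge\kappa_0$, and the right-hand side is again nonpositive.

It remains to normalize. Each $\Phi_i$ is a sum of terms $\pm\lambda_j[f_j(\delta)]_+$, with linear forms $f_j$ and weights $\lambda_j>0$. Include both forms $t\pm u_{N+j}$, so that one list of terms serves every $i$. By the choice of $\pi$, for an absolute $C_2\ge2$,
$$\sum_j\lambda_j\le C_2,\qquad\sum_j\lambda_jf_j(\delta)^2\le\frac{C_2}2\|\delta\|^2.$$
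Let $W$ have rows $\sqrt{\lambda_j/C_2}\,f_j$. Set $v_j=\pm\sqrt{\lambda_j/C_2}$ and $L\delta=(u_j/(C_2\sqrt N))_{j\le N}$. A bias of $-1$ switches a unit off on the unit ball, and $o_i$ does this for the forms absent from $\Phi_i$. After padding with zeros, the norm bounds hold and $\Gamma_i=\Gamma_i^0/C_2$. ∎

We choose the constant $C_1$ in $\Lambda$ so large that $\Lambda\ge4$ and $D\le\nu\Lambda k$ for all $k\le d$. Here $\nu\le1/4$ is an absolute constant, as small as the arguments below require.

### A.4 Proof of Theorem 2

We omit the common constant $\gamma/2$ from all risks. Since $\rho^S\le1/5$,
$$\text{the slopes of }\bar{\mathcal L}\text{ on }[-1,1]\text{ lie in }[-1,-1/15].\tag{6}$$

**Step 1: Turning a deviation into excess risk.** The only prompt is $h=0$. Group 1 compares two responses with identical features, so $\mathcal R_1=\widehat{\mathcal R}_1=\log2$.

Group 2 prefers a fixed response $y_0$ to a random response $y$. We take $\phi(\cdot,y_0)=e_*/2$ for a reserved coordinate $*$. The other features will satisfy
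$$\phi(0,y)=0,\qquad\phi(\delta,y)\perp e_*,\qquad\|\phi(\delta,y)\|\le1/4.$$
Since $\mathcal R(0)=\widehat{\mathcal R}(0)=\log2$, both objectives have minimum $\log2$.

Take any $\vartheta\perp e_*$ with $\|\vartheta\|^2\le3/4$, possibly depending on the sample. At $\vartheta+se_*$ with $s\in[0,1/2]$, the margins are $s/2-\langle\vartheta,\phi(\delta,y)\rangle\in[-1/4,1/2]$. For $s=0$, the choice $\delta=0$ gives $\widehat{\mathcal R}_2\ge\log2$. For $s=1/2$, all margins are nonnegative, so $\widehat{\mathcal R}_2\le\log2$.

By continuity, some $\hat\theta=\vartheta+se_*$ has $\widehat{\mathcal R}_2(\hat\theta)=\log2$. It is an empirical minimizer, and
$$\mathcal E(\hat\theta)=[\mathcal R_2(\hat\theta)-\widehat{\mathcal R}_2(\hat\theta)]_+.\tag{7}$$

**Step 2: Affine features.** Let $\alpha$ be uniform on $\{0,1\}^{d-1}$, indexed by the coordinates other than $*$. Put $\phi(\delta,y_\alpha)=\frac14\operatorname{diag}(\alpha)\delta$. These features satisfy Assumption 1 for every $\mu$.

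Choose $j$ with the smallest sample mean $\hat\alpha_j$, and set $\vartheta=e_j/2$. The loss at $\hat\theta$ equals $\bar{\mathcal L}(s/2)+\alpha_j\chi$, where $\chi$ does not depend on $\alpha$. For $\gamma\le1$, (6) gives
$$\chi\ge\max_{t\in[0,1]}\big(t/120-t^2/2\big)\ge c.$$
By (7) and the standard estimate for the minimum of independent binomials,
$$\mathbb E\,\mathcal E(\hat\theta)\ge c\,\mathbb E\big[\tfrac12-\min_j\hat\alpha_j\big]_+\ge c\min\{1,\sqrt{\log d/n}\}.\tag{8}$$

**Step 3: Parameters for curved features.** Put $n_1=\min\{\Lambda n,d\}$ and $K=\min\{n_1,\mu\sqrt{n_1}\}$. Then $\min\{\Lambda n,d_{\rm eff}\}\le1+K$. It therefore suffices to find an instance with expected excess risk at least $c\sqrt{(1+K)/(\Lambda n)}$. If $K<2\Lambda$, the instance in (8) already achieves this.

Otherwise, set
$$k=\lfloor K/\Lambda\rfloor\ge2,\qquad B=\lfloor n_1/K\rfloor\ge1,\qquad\lambda=B^{-1/2},$$
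and apply Lemma 1. Since $D\le\nu K$ and $K^2\le\mu^2n_1$,
$$kB\le n,\qquad BD\le\nu d,\qquad\lambda^2D/\mu^2\le2\nu.\tag{9}$$

If $\mu=\infty$, then $B=1$ and we use ReLU. For finite $\mu$, define $\sigma(0)=0$ and
$$\sigma'(x)=\begin{cases}\min\{\lambda,\mu[x]_+\},&x\le1,\\ \min\{1,\sigma'(1)+\mu(x-1)\},&x>1.\end{cases}$$
This activation is 1-Lipschitz and has curvature at most $\mu$. It has slope one beyond $1+1/\mu$. For $x\le1$, it satisfies $|\sigma(x)-\lambda[x]_+|\le\lambda^2/(2\mu)$.

**Step 4: The instance.** Write $\theta=(\theta_*,\theta_0,\theta^{(1)},\dots,\theta^{(B)})$, with blocks in $\mathbb R^D$. Draw $(b,i)$ uniformly from $\{1,\dots,B\}\times\{1,\dots,k\}$, and define the features of $y_{b,i}$ by
$$\langle\theta,\phi(\delta,y_{b,i})\rangle=\tfrac14\Big(\langle\theta^{(b)},L\delta\rangle-\theta_0\langle v,\sigma(W\delta+o_i)\rangle\Big).$$
The term $L\delta$ is computed by $D$ units with bias $2+1/\mu$, and the output bias cancels the resulting constant. By (9), the parameter and the $2D$ units fit in dimension $d$. Assumption 1 and the conditions of Step 1 hold.

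Set $a_i^{(b)}=1$ exactly when the sample frequency $\hat p_{b,i}$ is below $1/(kB)$. Let $\vartheta$ have $\theta_0=1/2$ and $\theta^{(b)}=\frac\lambda2x_{a^{(b)}}$, so that $\|\vartheta\|^2=1/2$. Then
$$\Big|\langle\vartheta,\phi(\delta,y_{b,i})\rangle-\tfrac\lambda8\Gamma_i(x_{a^{(b)}},\delta)\Big|\le\frac{\lambda^2\sqrt D}{16\mu}\le\lambda\sqrt\nu.$$

Let $\gamma\le\gamma_0:=\lambda$. If $a_i^{(b)}=0$, Lemma 1(a) bounds the loss at $\hat\theta$ above by $\bar{\mathcal L}(s/2)+\lambda\sqrt\nu$. If $a_i^{(b)}=1$, Lemma 1(b) and (6) bound it below by
$$\bar{\mathcal L}(s/2)+\lambda\Big(\max_{t\in[0,1]}\{\kappa t/120-t^2/2\}-\sqrt\nu\Big).$$
For small enough $\nu$, these two bounds differ by at least $c\lambda$.

The differences $1/(kB)-\hat p_{b,i}$ sum to zero, so (7) gives
$$\mathbb E\,\mathcal E(\hat\theta)\ge c\lambda\sum_{b,i}\mathbb E\Big[\frac1{kB}-\hat p_{b,i}\Big]_+\ge c\lambda\sqrt{kB/n}=c\sqrt{k/n}.$$
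The second inequality is the binomial mean-deviation bound, which applies because $2\le kB\le n$.

Taking the better of the two instances proves the stated rate. We have $\gamma_0\ge n^{-1/2}$ because $B\le n$. If $\mu=0$, only Step 2 is used. If $\mu^2\ge n_1$, then $B=1$. In both cases $\gamma_0=1$. ∎

### A.5 Proof of Theorem 3

Set $k=\lfloor d/\Lambda\rfloor$ and apply Lemma 1. The only prompt is again $h=0$. We omit additive constants from the risks.

**Step 1: Linear inequalities for the encoder.** Write the encoder $G$ as a NAND circuit with $Q=O(k)$ wires. Wires $1,\dots,k$ carry the message, and $N$ other wires carry the output. The parameter has a coordinate $\theta_0$ and one coordinate $\theta_w$ for each wire. We write $\theta^{\rm out}$ for its output block, padded with zeros. Any remaining coordinates do not affect the loss.

For $\theta_0>0$, put $q_w=(1+\sqrt Q\,\theta_w/\theta_0)/2$. Consider the inequalities $0\le q_w\le1$ and, for each gate $w=\mathrm{NAND}(w',w'')$,
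$$q_w\ge1-q_{w'},\qquad q_w\ge1-q_{w''},\qquad q_w\le2-q_{w'}-q_{w''}.$$
If $q_1,\dots,q_k$ are Boolean, these force every wire to take its correct value, by induction over the gates.

Multiplying by $\theta_0$ and rescaling turns each inequality into $\langle\theta,\psi\rangle\le0$ for a unit vector $\psi$. Let $\Psi_i$ consist of these vectors together with the one expressing $q_i\le0$. Let $M=O(k)$ be the total number of vectors.

Let $\theta(a)$ have $\theta_0=1$, with $q_w$ equal to the value of wire $w$ on input $a$. Then $\|\theta(a)\|=\sqrt2$ and $\theta(a)^{\rm out}=\sqrt{N/Q}\,x_a$. Note that $N/Q\ge c$.

**Step 2: The features.** Split the perturbation as $(\delta,\delta')\in\mathbb R^D\times\mathbb R^M$. For $i\le k$, define
$$\langle\theta,\phi((\delta,\delta'),y_i)\rangle=\tfrac14\Big(\langle\theta^{\rm out},L\delta\rangle-\sqrt{N/Q}\,\theta_0\langle v,[W\delta+o_i]_+\rangle\Big)+\frac1{nM}\sum_{\psi\in\Psi_i}\langle\theta,\psi\rangle[\delta'_\psi]_+.$$
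Three more responses have constant features:
$$\phi(\cdot,y_0)=0,\qquad\phi(\cdot,y_+)=e_0,\qquad\phi(\cdot,y_*)=\varepsilon u_*,\qquad\text{where }u_*=k^{-1/2}\sum_{i\le k}e_i.$$
The number $\varepsilon\in(0,1)$ is chosen at the end.

All responses use the same weights. A bias of $-1$ switches a unit off, and $L\delta=[L\delta+\mathbf1]_+-\mathbf1$. The hidden matrix is block diagonal, with one block stacking $L$ and $W$ and the other equal to $I_M$. The output matrix has norm at most $1/4+1/n$. Everything fits in dimension $d$ when $C_1$ is large, so Assumption 1 holds.

Let $f_i(\theta)$ be the loss of the comparison $y_0\succ y_i$, minus $\log2$. It does not depend on $\varepsilon$. By (6) and Lemma 1, it has the following properties.

- **(P1)** $f_i\ge0$, by taking the zero perturbation.
- **(P2)** If $f_i(\theta)=0$, then $\langle\theta,\psi\rangle\le0$ for all $\psi\in\Psi_i$. Otherwise, a small $\delta'_\psi>0$ would give a linear gain at a quadratic cost.
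- **(P3)** For $\tau\in[1/4,1/2]$, we have $f_i(\tau\theta(a))=0$ if $a_i=0$, and $f_i(\tau\theta(a))\ge c$ if $a_i=1$. This follows from Lemma 1(a,b).
- **(P4)** If $\theta^{\rm out}=0$ and $\theta_0\ge0$, then $f_i(\theta)\le1/n$, by Lemma 1(c).

**Step 3: The distribution.** Let $p=\min\{1/4,\ k/(100n)\}$. The comparisons are drawn as follows.

| Comparison | Probability |
|---|---|
| $y_0\succ y_i$, for each $i\le k$ | $p/k$ |
| $y_+\succ y_0$ | $p_+$ |
| $y_0\succ y_+$ | $p_-$ |
| $y_*\succ y_0$ | $1/2-p$ |

Choose $p_++p_-=1/2$ so that
$$J(\tau)=p_+\bar{\mathcal L}(\tau)+p_-\bar{\mathcal L}(-\tau)$$
has derivative zero at $3/8$. This is possible by (6). The function $J$ is strongly convex on $[-1,1]$, with an absolute modulus.

By (P1) and (P3), the point $\frac38\theta(0)$ minimizes $J(\theta_0)$ and all the $f_i$ simultaneously. Hence every $\theta\in\Theta$ satisfies
$$\Big|\mathcal E(\theta)-\Big(J(\theta_0)-J(3/8)+\frac pk\sum_if_i(\theta)\Big)\Big|\le2\varepsilon.\tag{10}$$

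Let $\hat J$ be the empirical version of $J$, and let $\hat\tau$ minimize it on $[-1,1]$. The difference $\hat J-J$ is Lipschitz with constant $|\hat p_+-p_+|+|\hat p_--p_-|$, where hats denote sample frequencies.

For large enough $n$ and $k$, the following hold together with probability at least $0.92$.

- The minimizer $\hat\tau$ is unique, lies in $[1/4,1/2]$, and satisfies $J(\hat\tau)-J(3/8)\le C/n$. This follows from strong convexity and Chebyshev's inequality.
- The set $I$ of indices $i$ whose response $y_i$ was sampled satisfies $1\le|I|\le k/2$. This holds because $np$ is large and $np\le k/100$.
- The comparison $y_*\succ y_0$ has frequency $\hat p_*>0$.

Fix such a sample. Its objective is
$$\widehat{\mathcal R}(\theta)=F(\theta)+\hat p_*\bar{\mathcal L}(\varepsilon\langle u_*,\theta\rangle),\qquad F(\theta)=\hat J(\theta_0)+\sum_{i\in I}\hat p_if_i(\theta).$$

**Step 4: Every robust minimizer fails.** Let $a$ be the indicator vector of the complement of $I$, and put $\theta^\circ=\hat\tau\,\theta(a)\in\Theta$. By (P1) and (P3), $\theta^\circ$ minimizes $F$. Comparing any empirical minimizer $\hat\theta$ with $\theta^\circ$ and using (6), we obtain
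$$F(\hat\theta)\le\min_\Theta F+2\varepsilon,\qquad\langle u_*,\hat\theta\rangle\ge\langle u_*,\theta^\circ\rangle.$$

Let $\theta$ be any limit point of empirical minimizers as $\varepsilon\to0$. It minimizes $F$, so $\theta_0=\hat\tau$ and $f_i(\theta)=0$ for all $i\in I$. By (P2), it satisfies the circuit inequalities and $q_i\le a_i$ for every $i\le k$.

The inequality $\langle u_*,\theta\rangle\ge\langle u_*,\theta^\circ\rangle$ now forces $q_i=a_i$ for every $i\le k$. By Step 1, $\theta$ agrees with $\theta^\circ$ in every coordinate that affects the loss.

At least $k/2$ entries of $a$ equal one, so (P3) gives $\frac pk\sum_if_i(\theta^\circ)\ge cp$. By compactness, continuity and (10), every empirical minimizer has excess risk at least $cp/2$ once $\varepsilon$ is small. This proves part 1.

**Step 5: Training without perturbations succeeds.** With the perturbation fixed at zero, the terms $f_i$ disappear from the empirical objective. Since $\bar{\mathcal L}$ is strictly decreasing on $[-1,1]$, every minimizer has the form
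$$\tilde\theta=\theta_0e_0+\sqrt{1-\theta_0^2}\,u_*,$$
and $\theta_0\to\hat\tau$ as $\varepsilon\to0$. Its output block is zero. Therefore (P4) and (10) give $\mathcal E(\tilde\theta)\le C/n$ for small $\varepsilon$. This proves part 2.

There are finitely many samples, and their probabilities do not depend on $\varepsilon$. A single $\varepsilon>0$ therefore works for all of them. ∎

## B Limitations

First, the lower bounds concern the robust risk of exact empirical minimizers. They are not minimax bounds over all algorithms. With one group and exact inner maximization, regularized minimization attains $O(1/\sqrt n)$ (Shalev-Shwartz et al., 2009). We prove no lower bound for finitely many steps of the TPO algorithm, or for the parameter error under strong coverage.

Second, Theorem 2 is a worst case over activations of curvature $\mu$, and its intermediate rates use a small penalty $\gamma$. A particular smooth activation, or a fixed positive penalty, may admit a faster rate.

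Third, Theorem 3 selects its minimizer through a very small term, so it does not cover approximate minimizers at a prescribed tolerance. The factor $\Lambda$ comes from the length of the proofs of proximity, and we do not know whether it can be removed.
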